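# Analytical Solutions of Sigmoid Networks: Each Layer Gains Exactly One Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Weights that fit a data set may exist without being given by any formula. In this paper, we determine how many of the equations

$$y_i=W_L\,\sigma(\cdots\sigma(W_1x_i+b_1)\cdots)+b_L,\qquad x_i\in\mathbb R^d,\ y_i\in\mathbb R,$$

can be solved analytically when $\sigma$ is the sigmoid or tanh function. A solution is analytical if the weights are obtained from the data by finitely many algebraic operations, exponentials, logarithms and quadratures. For width $d$ and every fixed number $L\ge2$ of layers, the answer is

$$\Theta\big(d(\log d)^{L-1}\big),$$

although two layers can already fit about $d^2/2$ samples. This gives a sharp depth hierarchy for analytical solutions. For $0<\alpha<1$, the least depth that solves $d^{1+\alpha}$ equations analytically is $(\alpha+o(1))\log d/\log\log d$. We also prove that the two-layer sigmoid equation studied numerically by Gai and Zhang has no analytical solution.

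## 1 Introduction

A central question in the theory of deep learning is what an additional layer makes possible. Most answers exhibit a special function that is cheap for a deep network and expensive for a shallow one (Eldan & Shamir, 2016; Telgarsky, 2016).

Fitting finitely many arbitrary samples is a more general task, but here existence theorems show little benefit from depth. A two-layer sigmoid network of even width $m$ fits any labels on $md/2$ generic points of $\mathbb R^d$, which is optimal up to a constant (Madden & Thrampoulidis, 2023; see Madden, 2024, for deeper networks). These solutions are implicit. The familiar explicit method, which fixes the hidden weights and solves for the last layer, handles only about $m$ samples (Huang et al., 2006). For threshold and ReLU units, explicit constructions do reach order $md$ (Baum, 1988; Bubeck et al., 2020).

Gai & Zhang (2024) proposed to show the power of depth through analytical solutions. They solved two matrix equations with a three-layer network whose activation is the matrix exponential. They chose this activation because element-wise functions resisted their computation, and they treated the sigmoid by experiments. This leaves open how far analytical solutions can go for standard networks, and whether depth helps. Hardness and algebraic universality results for training (Bertschinger et al., 2022; Hankala et al., 2023) concern specially constructed instances, and do not exclude a formula for generic data.

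In this paper, we answer both questions. At fixed depth, the number of analytically solvable equations is nearly linear in the width and input dimension, however long the formula is allowed to be. When these two sizes are equal, each layer multiplies that number by a factor of order $\log d$, and logarithmic depth reaches the order of the parameter count. To our knowledge, this is the first bound of its kind. The proof combines Liouville's method in differential algebra with dimension arguments related to coding theory.

## 2 Preliminary

### 2.1 Liouvillian functions

We regard the entries of the data as independent variables $\xi$. Fix a real point $\xi^*$, and let $\mathcal M$ be the field of complex meromorphic germs at $\xi^*$. The symbol $\partial$ stands for any partial derivative. We write $\overline K$ for the algebraic closure of a subfield $K$ inside $\mathcal M$.

A subfield $K$ is *closed* if it contains $\mathbb C(\xi)$, is stable under every $\partial$, and equals $\overline K$. The smallest one is $F=\overline{\mathbb C(\xi)}$. A *step* is an extension of closed fields $K'\subsetneq K=\overline{K'(\theta)}$ of one of two types:

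- *primitive*, if $\partial\theta\in K'$ for all $\partial$;
- *exponential*, if $\partial\theta/\theta\in K'$ for all $\partial$.

A germ is *Liouvillian* if it lies in a finite tower of steps over $F$. This covers all finite expressions in constants, roots of polynomials, $\exp$, $\log$ and quadratures. By taking composita, finitely many Liouvillian germs also lie in a tower over any given closed field.

For closed $K$, put

$$\Lambda(K)=\{z\in K:\ z\text{ is holomorphic and }e^z\in K\}.$$

This is a $\mathbb Q$-vector space. We have $\Lambda(F)=\mathbb C$, because the exponential of a nonconstant algebraic function is transcendental. The next two propositions are classical in substance (Kolchin, 1968; Rosenlicht, 1976).

**Proposition 1.** *Let $K$ be closed, and let $z_1,\dots,z_k\in K$ be holomorphic and distinct modulo $\Lambda(K)$. Then $e^{z_1},\dots,e^{z_k}$ are linearly independent over $K$.*

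**Proof.** Write a shortest relation as $1+\sum_ja_je^{z_j-z_1}=0$, after renumbering. Applying any $\partial$ gives a shorter relation, so every term has zero derivatives. Thus $a_je^{z_j-z_1}$ is a nonzero constant and $z_j-z_1\in\Lambda(K)$, a contradiction. ∎

**Proposition 2.**

(a) *For every step $K'\subsetneq K$, there is a derivation $\delta$ of $K$ with kernel $K'$ such that $\delta\Lambda(K)\subset\mathbb C$.*

(b) *If $K$ is closed and $E=\overline{K(e^{z_1},\dots,e^{z_k})}$ with holomorphic $z_j\in K$, then $\Lambda(E)\subset K$.*

**Proof.** (a) Define $\delta$ by $\delta K'=0$, with $\delta\theta=1$ in the primitive case and $\delta\theta=\theta$ in the exponential case. Its kernel is $K'$, since $K'$ is closed and $K/K'$ has transcendence degree one. The commutator $[\delta,\partial]$ vanishes on $K'$ and on $\theta$, hence on $K$.

Let $z\in\Lambda(K)$ and $u=e^z$. From $\partial u/u=\partial z$ we see that $c=\delta z-\delta u/u$ is a constant. In the function field $K'(\theta,z,u)$ over $K'$, this reads

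$$d(z-c\theta)=\frac{du}{u}\qquad\text{or}\qquad dz=\frac{du}{u}+c\,\frac{d\theta}{\theta},$$

according to the type of the step. The right sides have only simple poles. The differential of a nonconstant function has a pole of order at least two. Hence $\delta z=c$ in the primitive case, and $\delta z=0$ in the exponential case.

(b) Choose a transcendence basis $\theta_1,\dots,\theta_p$ of $E/K$ among the $e^{z_j}$. For each $a$, the field $E$ is an exponential step over $\overline{K(\theta_b:b\ne a)}$. Thus each $z\in\Lambda(E)$ has zero derivative with respect to every $\theta_a$. It is therefore algebraic over $K$, and lies in $K$. ∎

### 2.2 Families of subspaces

Let $V\ne0$ be a finite-dimensional $\mathbb Q$-space and let $D>0$. A finite family of subspaces $G_i\subset V$ is *$D$-spanning* if

$$\sum_i\dim\frac{G_i+U}{U}>D\dim\frac VU\qquad\text{for every proper subspace }U\subset V.$$

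Such a family spans $V$. The property survives enlarging the $G_i$ and passing to a nonzero quotient. Deleting $k<D$ members leaves a $(D-k)$-spanning family.

**Proposition 3.**

(a) *If $(G_i)$ is not $D$-spanning, there is a proper subspace $U$ such that each $v\notin U$ lies in $G_i+U$ for at most $D$ indices $i$.*

(b) *If $(G_i)$ is $D$-spanning, then for every field $K\supset\mathbb Q$ and every nonzero $K$-subspace $\mathcal W\subset\operatorname{Hom}_{\mathbb Q}(V,K)$,*

$$\sum_i\dim_K\mathcal W|_{G_i}>D\dim_K\mathcal W. \tag{1}$$

(c) *Keep each member of a $D$-spanning family independently with probability $1/2$. The result is $D/4$-spanning with probability at least $1-(\dim V)e^{-D/16}$.*

Part (c) uses the change of inner product of Barthe (1998) and Forster (2002), as developed for subspaces by Bennett et al. (2008). It also uses the matrix Chernoff inequality (Tropp, 2012, Remark 5.3): if $\Sigma$ is a sum of independent random $\rho\times\rho$ symmetric matrices between $0$ and $I$, and $\kappa=\lambda_{\min}(\mathbb E\Sigma)$, then $\Pr[\lambda_{\min}(\Sigma)\le\kappa/2]\le\rho e^{-\kappa/8}$.

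**Proof.** (a) Let $\psi(U)=\sum_i\dim((G_i+U)/U)-D\dim(V/U)$. We have $\psi(V)=0$, and $\psi\le0$ at some proper subspace. So $\psi$ attains its minimum at a proper $U$. For $v\notin U$,

$$0\le\psi(U+\mathbb Qv)-\psi(U)=D-\#\{i:v\in G_i+U\}.$$

(b) For $K=\mathbb Q$ this is the definition, with $\mathcal W$ the annihilator of $U$. In general we may assume that $K$ is algebraically closed. The left side of (1) minus the right side is a submodular function of $\mathcal W$, so it has a unique largest minimizer. This subspace is fixed by all automorphisms of $K$, and is therefore defined over $\mathbb Q$. If (1) failed, it would be nonzero and would contradict the rational case.

(c) Identify $V\otimes\mathbb R$ with $\mathbb R^\rho$, and let the columns of $B_i$ be a basis of $G_i$. On symmetric matrices $X\succeq I$, consider

$$\Phi(X)=\sum_i\log\det(B_i^{\top}XB_i)-D\log\det X .$$

We claim that $\Phi(X)\to\infty$ as $\|X\|\to\infty$. Write $X=O\operatorname{diag}(s_1,\dots,s_\rho)O^\top$ with $O$ orthogonal and $s_1\ge\dots\ge s_\rho\ge1$. It suffices to consider sequences along which $O\to O_\infty$. Let $I_i$ index the rows of $O_\infty^\top B_i$ that are not combinations of earlier rows. By the Cauchy–Binet formula, eventually $\det(B_i^\top XB_i)\ge c\prod_{a\in I_i}s_a$ for some $c>0$. By (1), there is $\varepsilon>0$ with

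$$\sum_i|I_i\cap\{1,\dots,k\}|\ge(D+\varepsilon)k\qquad(1\le k\le\rho).$$

Summation by parts gives $\Phi(X)\ge\varepsilon\log\det X-O(1)$, which proves the claim.

Let $X$ minimize $\Phi$, and let $\Pi_i$ be the orthogonal projection onto the real span of $X^{1/2}G_i$. Differentiating in the directions $X^{1/2}HX^{1/2}$ with $H\succeq0$ gives $\sum_i\Pi_i\succeq DI$. With the stated probability, the sum of the kept projections therefore has least eigenvalue greater than $D/4$. If $Q$ is the projection onto $(X^{1/2}U)^\perp$, then

$$\dim((G_i+U)/U)=\operatorname{rank}(Q\Pi_iQ)\ge\operatorname{tr}(Q\Pi_i).$$

Summing over the kept indices finishes the proof. ∎

The next proposition is the source of the logarithm. It is a projective relative of the lower bound for two-query locally decodable codes (Dvir & Shpilka, 2007) and of the list recovery bound for subspace designs (Brakensiek et al., 2026).

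**Proposition 4.** *Let $Z_1,\dots,Z_n$ be subspaces of a finite-dimensional $\mathbb Q$-space, with $\sum_i\dim(Z_i\cap U)\le D\dim U$ for every subspace $U$. Let $\mathcal A$ be a nonempty set of at most $m$ nonzero, pairwise nonproportional vectors. Then for some $a\in\mathcal A$, there are at most $13D\log_2(2m)$ indices $i$ such that $Z_i$ contains $a$ or a vector $a'-ka$ with $a'\in\mathcal A\setminus\{a\}$ and $k\in\mathbb Q^\times$.*

**Proof.** For each $i$, group the elements of $\mathcal A\setminus Z_i$ by the line they span modulo $Z_i$. Choose as many disjoint pairs as possible within the groups. Each pair gives a nonzero vector $a'-ka\in Z_i$ with $k\ne0$, which we call an *edge of color $i$*.

For a subspace $U$, let $[a]_U=\{a'\in\mathcal A:\mathbb Qa'+U=\mathbb Qa+U\}$, and put

$$\Psi(U)=|\mathcal A\cap U|+\sum_{a\in\mathcal A}\log_2|[a]_U|\ \le\ |\mathcal A|\log_2(2m).$$

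Every term is nondecreasing in $U$. Suppose that $U\subset U'$ and that an edge $a'-ka$ lies in $U'\setminus U$. If $[a]_U\ne[a']_U$, these classes merge, and the smaller one at least doubles. If they are equal, then $a\in U'\setminus U$. In both cases, an endpoint contributes at least $1$ to $\Psi(U')-\Psi(U)$. For edges of one color these contributions add.

Choose an integer $T$ with $2^T>m$, and put $U_T=0$. For $t=T-1,\dots,0$, obtain $U_t$ from $U_{t+1}$ by repeating the following move as long as possible: replace the current space $U$ by some $U'\supsetneq U$ such that $U'\setminus U$ contains at least $2^t\dim(U'/U)$ edges of one color. Then $U_0$ contains all edges, and

$$\sum_{t<T}2^t\dim U_t\le2\sum_{t<T}2^t\dim(U_t/U_{t+1})\le2|\mathcal A|\log_2(2m).$$

No move with threshold $2^{t+1}$ is possible at $U_{t+1}$. Hence $U_t\setminus U_{t+1}$ contains at most $2^{t+1}\dim(Z_i\cap U_t)$ edges of color $i$. Summing over $i$ and $t$, there are at most $4D|\mathcal A|\log_2(2m)$ edges.

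A group of size $g\ge2$ supplies at least $g/3$ edges. So some $a$ belongs to such a group for at most $12D\log_2(2m)$ indices. Finally, $a\in Z_i$ for at most $D$ indices. ∎

## 3 Main result

Let $\sigma(t)=1/(1+e^{-t})$ act element-wise. An $L$-layer network of width $m$ is a function

$$f(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x+b_1)\cdots+b_{L-1})+b_L$$

from $\mathbb R^d$ to $\mathbb R$, with at most $m$ neurons in each of its $L-1$ hidden layers. Since $\tanh t=2\sigma(2t)-1$, this section applies equally to tanh. We want to solve

$$f(x_i)=y_i,\qquad i=1,\dots,n. \tag{2}$$

An *analytical solution* at a data set $\xi^*$ is a choice of weights and biases that are Liouvillian germs, are analytic and real-valued for real data near $\xi^*$, and satisfy (2) identically. The formula may have any length, may pass through complex numbers, and need only work near one data set.

The following intuition suggests the answer. A weight vector $w$ can be chosen to prescribe one neuron on a batch of $d$ samples. On the other samples it creates new transcendental quantities $e^{w\cdot x_i}$, which have to cancel. Cancellation is possible, since $\sigma(p+q)-\sigma(p)$ vanishes wherever $q$ does. However, each further batch treated in this way doubles the number of neurons. One layer then combines about $\log m$ batches, and the next combines about $\log m$ such groups. We prove that no formula does essentially better.

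**Theorem 1.** *Let $L\ge2$ and $m,d\ge1$.*

(a) *Let $r\ge2$ be an integer with $2^{r+1}r^{L-1}\le m$, and let $n\le d\,r^{L-1}$. Then (2) has an analytical solution at every data set whose inputs are in general affine position. It uses only algebraic functions, $\exp$ and $\log$.*

(b) *If (2) has an analytical solution at some data set, then*

$$n\le1+(m+d)\big(128\log_2(2m)\big)^{L-1}.$$

**Corollary 1.** *For networks of width $d$ on $\mathbb R^d$, the following hold as $d\to\infty$.*

1. *For fixed $L\ge2$, the largest analytically solvable $n$ is $\Theta(d(\log d)^{L-1})$.*
2. *For fixed $0<\alpha<1$, the least depth with an analytical solution for $n=\lfloor d^{1+\alpha}\rfloor$ is $(\alpha+o(1))\log d/\log\log d$.*
3. *With $L=\lfloor\log_2d\rfloor-2$, at least $d^2/16$ equations are analytically solvable, using $O(d^2)$ parameters.*

Indeed, the impossibility statements follow from (b). For the constructions, take $r=\lfloor\frac12\log_2d\rfloor$, $r=\lfloor\frac{1-\alpha}2\log_2d\rfloor$ and $r=2$, respectively. In the last case, the widths in the proof below decrease geometrically.

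The theorem also gives a trade-off between width and depth. Let $n=kd$ with $k\to\infty$ and $d\ge2^k$. At fixed depth $L$, the least width admitting an analytical solution is $2^{\Theta(k^{1/(L-1)})}$, whereas width $O(k)$ suffices at depth $O(\log k)$.

### 3.1 Proof of Theorem 1(a)

We use the batches of Baum (1988), together with the gate that Lin et al. (2017) and Rolnick & Tegmark (2018) use to approximate products. Here we need its exact zeros. Choose $c\in\mathbb R$ with $\sigma^{(r)}(c)\ne0$, and put

$$\mu(t_1,\dots,t_r)=\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}\,\sigma\Big(c+\sum_{a\in I}t_a\Big)=t_1\cdots t_r\int_{[0,1]^r}\sigma^{(r)}(c+s\cdot t)\,ds.$$

The integral is nonzero for small $t$.

After adding fixed dummy samples, we may assume that $n=d\,r^{L-1}$. Place $d$ samples at each leaf of the complete $r$-ary tree of height $L-1$. For a leaf $v$ with samples $i_1,\dots,i_d$, let

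$$q_v(x)=\varepsilon\det(x_{i_1}-x,\dots,x_{i_d}-x).$$

This function is affine in $x$ and vanishes at exactly these inputs among the $x_i$. Let $p_v$ be another affine function, to be chosen later. For a node $v$ with children $v_1,\dots,v_r$, define

$$q_v=\mu(q_{v_1},\dots,q_{v_r}),\qquad p_v=\sum_{a=1}^r\mu(q_{v_1},\dots,q_{v_{a-1}},p_{v_a},q_{v_{a+1}},\dots,q_{v_r}).$$

Set $f=p_{\rm root}/\eta$. Each positive height uses one hidden layer, with at most $r^{L-2}(r+1)2^r\le m$ neurons.

Fix a sufficiently small constant $\varepsilon>0$. By induction, $q_v(x_i)$ is identically zero when sample $i$ lies below $v$, and is small and nonzero near $\xi^*$ otherwise. If $i$ lies below the child $v_a$, only the $a$-th term of $p_v(x_i)$ survives. Thus

$$p_v(x_i)=\phi_{v,i}\big(p_{v_a}(x_i)\big),\qquad \phi_{v,i}(t)=\mu\big(q_{v_1}(x_i),\dots,t,\dots,q_{v_r}(x_i)\big).$$

We have $\phi_{v,i}(0)=0$ and $\phi_{v,i}'(0)\ne0$. Moreover, $\phi_{v,i}$ is a rational function of $e^t$ whose coefficients are already given by formulas in the data. Its local inverse is therefore real analytic, and is the logarithm of a root of a polynomial.

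Fix a sufficiently small constant $\eta>0$. Starting from $\eta y_i$, apply these inverses along the path from the root to the leaf $v$ containing $i$. This gives the required value of $p_v(x_i)$. The $d$ inputs at a leaf are affinely independent, so Cramer's rule gives an affine $p_v$ with these values. ∎

### 3.2 Proof of Theorem 1(b)

Fix an analytical solution with $n\ge2$. Put

$$\lambda=\log_2(2m),\qquad D_\ell=(m+d)(128\lambda)^{\ell-1}.$$

We identify a hidden neuron with the vector $u=(u(1),\dots,u(n))\in\mathcal M^n$ of its pre-activations, and write $h_u(i)=\sigma(u(i))$. For any vector $v$, its *centered* version is $\tilde v(i)=v(i)-v(1)$.

A neuron with $\tilde u=0$ can be absorbed into the next bias. Two neurons of one layer with $u'=\pm u$ can be merged, because $\sigma(-t)=1-\sigma(t)$. Both operations preserve analytical solutions, so we assume that neither situation occurs.

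A *base* is a set $S\subset\{1,\dots,n\}$ containing $1$. For a $\mathbb Q$-space $V\subset\mathcal M^n$, let $V(S)$ be the $\mathbb Q$-span of all $v(s)$ with $v\in V$ and $s\in S$. We prove the following statement for $\ell=1,\dots,L-1$.

> **(I$_\ell$)** For every nonzero subspace $V$ of the $\mathbb Q$-span of the centered neurons of layer $\ell$, there is a closed field $K_V$ containing all entries of $V$ with this property. For every base $S$, the family
> $$\Gamma_i(V,S)=\{v\in V:\ v(i)\in\Lambda(K_V)+V(S)\},\qquad i\notin S,$$
> is not $D_\ell$-spanning.

The space $\Gamma_i$ records the exponentials at sample $i$ that are not new. Lemmas 1 and 2 assume (I$_\ell$), and we abbreviate $D=D_\ell\ge m+1$.

For a nonempty set $N$ of neurons of layer $\ell$, let $V_N$ be the $\mathbb Q$-span of their centered versions. Put

$$K_N=K_{V_N},\qquad M_{N,S}=K_N\big(e^{u(s)}:u\in N,\ s\in S\big).$$

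We call $z\in N$ *free at $i$*, relative to $(N,S)$, if the following holds. For all matrices $A,B_u,C_u$ of a common size over $M_{N,S}$, the matrix

$$A+\sum_{u\in N}\big(B_uh_u(i)+C_uh_u(i)^2\big) \tag{3}$$

has rank at least $\operatorname{rank}C_z$, and has rank at least $\operatorname{rank}B_z$ when $C_z=0$.

**Lemma 1.** *For every such $N$ and every base $S$, some $z\in N$ is free at all but at most $28\lambda D$ indices outside $S$.*

**Proof.** *Step 1: exact zeros are rare.* In the $\mathbb Q$-span of $N$, let $Z_i=\{v:v(i)=0\}$. We claim that

$$\sum_i\dim(Z_i\cap U)\le2D\dim U\qquad\text{for every subspace }U. \tag{4}$$

Suppose that $U$ is a minimal counterexample. Subtracting (4) for its proper subspaces shows that $(Z_i\cap U)$ is $2D$-spanning in $U$. In particular, there is a base $S'$ of size at most $m+1$ with $U=\sum_{s\in S'}(Z_s\cap U)$. The centered space $\tilde U$ is nonzero, since a nonzero vector with a zero entry is not constant.

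For $v\in Z_i$ we have $\tilde v(i)=-v(1)$. Using this for $i\in S'$ gives $v(1)\in\tilde U(S')$ for all $v\in U$. Using it again for $i\notin S'$ shows that centering maps $Z_i\cap U$ into $\Gamma_i(\tilde U,S')$. The latter family is thus $(2D-m-1)$-spanning, contrary to (I$_\ell$).

*Step 2: enlarging the base.* Write

$$\beta=(e^{u(1)})_{u\in N},\qquad\tau_i=(e^{\tilde u(i)})_{u\in N},\qquad\tau_S=(\tau_s)_{s\in S},$$

so that $M_{N,S}=K_N(\tau_S,\beta)$. As long as adding one index to $S$ lowers the transcendence degree of $\beta$ over $K_N(\tau_S)$, add it. At most $m$ indices are added. Freeness for the enlarged base implies freeness for the original one, so we keep the name $S$. By additivity of transcendence degree, we now have

$$\operatorname{trdeg}\big(\tau_i/K_N(\tau_S)\big)=\operatorname{trdeg}\big(\tau_i/M_{N,S}\big)\qquad(i\notin S). \tag{5}$$

*Step 3: choosing the neuron.* Apply Proposition 3(a) to $\Gamma_i=\Gamma_i(V_N,S)$, obtaining a proper subspace $U\subset V_N$. The set $J=\{u\in N:\tilde u\notin U\}$ is nonempty. From each class of $\mathbb Q$-proportional neurons in $J$, keep the multiple of largest absolute value. Call the resulting set $\mathcal A$.

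By (4) and Proposition 4, there is $z\in\mathcal A$ such that, with at most $D+26\lambda D$ exceptions, every $i\notin S$ satisfies

$$\tilde z\notin\Gamma_i+U,\qquad z(i)\ne0,\qquad a(i)\notin\mathbb Q^\times z(i)\ \text{ for all }a\in\mathcal A\setminus\{z\}. \tag{6}$$

Together with Step 2, we have excluded at most $28\lambda D$ indices. Fix an index satisfying (6). We show that $z$ is free there.

*Step 4: deforming the exponentials.* Choose a linear form $\nu$ on $V_N$ that vanishes on $\Gamma_i+U$, such that all $\nu_u=\nu(\tilde u)$ are integers and $\nu_z\ne0$. Grade polynomials in variables $X_u$ by $\deg X_u=\nu_u$.

The ideal of relations of $\tau_i$ over $K_N(\tau_S)$ is homogeneous. To see this, clear denominators in a relation and expand it into terms $\kappa e^{v(i)+\zeta}$, with $\kappa\in K_N$, $v\in V_N$ and $\zeta\in V_N(S)$. Such a term comes from a monomial of degree $\nu(v)$. By Proposition 1, the terms whose exponents lie in one class modulo $\Lambda(K_N)$ sum to zero. Within a class, the vectors $v$ differ by elements of $\Gamma_i$, so the degrees agree.

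By (5), the ideal of relations of $\tau_i$ over $M_{N,S}$ has the same dimension as the extension of this ideal, which it contains. It is therefore a minimal prime over a homogeneous ideal, and is itself homogeneous.

Let $T$ be an indeterminate, and replace each $h_u(i)$ in (3) by

$$H_u(T)=\frac{e^{u(i)}T^{\nu_u}}{1+e^{u(i)}T^{\nu_u}}\in\mathcal M(T).$$

By homogeneity, every minor that vanishes at $T=1$ vanishes identically. Hence the rank of (3) equals the rank of the deformed matrix over $\mathcal M(T)$.

*Step 5: isolating a pole.* As in Fefferman (1994), we distinguish neurons by their poles. The function $H_z$ has a simple pole at

$$T_0=\exp\big((\pi\sqrt{-1}-z(i))/\nu_z\big)\in\mathcal M.$$

Suppose that $H_u$ also has a pole there, and put $k=\nu_u/\nu_z$. Then $u(i)+k(\pi\sqrt{-1}-z(i))$ is an odd multiple of $\pi\sqrt{-1}$. Pre-activations are real on real data, so $k$ is an odd integer and $u(i)=kz(i)$.

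Since $\nu_u\ne0$, we have $u\in J$. By (6), its representative in $\mathcal A$ is $z$, and $u=kz$. The choice of representatives forces $|k|=1$, and thus $u=z$.

Consequently, in the Laurent expansion of the deformed matrix at $T_0$, the coefficient of $(T-T_0)^{-2}$ is a nonzero multiple of $C_z$. If $C_z=0$, the coefficient of $(T-T_0)^{-1}$ is a nonzero multiple of $B_z$. The rank of a matrix over $\mathcal M(T)$ is at least the rank of its leading coefficient. Hence $z$ is free at $i$. ∎

The next lemma passes from neurons to their linear combinations. Its coefficients may depend on the data in any way. We shrink a solution space one sample at a time, a device that Levi et al. (2024) use for Reed–Solomon codes.

**Lemma 2.** *Let $N$ be a nonempty set of neurons of layer $\ell$, and let $V$ be a $\mathbb Q$-space with $1\le\dim V\le m$. For each $u\in N$, let $c_{u,1},c_{u,2}\in\operatorname{Hom}_{\mathbb Q}(V,\mathcal M)$ be not both zero. Put*

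$$g_i(v)=\sum_{u\in N}\sum_{k=1}^2c_{u,k}(v)\big(h_u(i)^k-h_u(1)^k\big).$$

*Then for every base $S$, the family*

$$G_i=\Big\{v\in V:\ g_i(v)\in K_N+\sum_{s\in S}g_s(V)\Big\},\qquad i\notin S,$$

*is not $D_{\ell+1}$-spanning.*

**Proof.** Suppose that it is, and recall that $D_{\ell+1}=128\lambda D$. For each $i\notin S$ and each $v$ in a basis of $G_i$, fix a relation

$$g_i(v)-\sum_{s\in S}g_s(v_s)=\kappa,\qquad v_s\in V,\ \kappa\in K_N. \tag{7}$$

Regard these relations as linear equations over $\mathcal M$ for the maps $c_{u,k}$. There are at most $2m^2$ scalar unknowns. For a set $R$ of indices outside $S$, let $\Delta(R)$ be the dimension of the solution space of the homogeneous equations with $i\in R$.

Call $R$ *safe* if $(G_i)_{i\notin S\cup R}$ is $32\lambda D$-spanning. Subsets of safe sets are safe. We claim that every safe $R$ satisfies

$$\sum_{i\notin S\cup R}\big(\Delta(R)-\Delta(R\cup\{i\})\big)\ge2\lambda\Delta(R). \tag{8}$$

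Apply Lemma 1 repeatedly with base $S\cup R$, each time placing the chosen neuron last and removing it. This orders $N$ so that each $z$ is free, relative to $N_z=\{u\le z\}$ and $S\cup R$, at all but $28\lambda D$ indices outside $S\cup R$. Order the blocks of unknowns $c_{u,k}$ lexicographically.

Let $\mathcal S_{z,k}$ consist of the homogeneous solutions for $R$ whose blocks after $(z,k)$ vanish. Let $\mathcal W_{z,k}$ be its projection to the block $(z,k)$. The dimensions of these projections add up to $\Delta(R)$. We can therefore choose $(z,k)$ with $\dim\mathcal W_{z,k}\ge\Delta(R)/(2m)$.

The equations defining $\mathcal S_{z,k}$ involve only the neurons of $N_z$ on the samples of $S\cup R$. So this space has a basis over $M_{N_z,S\cup R}$. In that basis, the equations of a further sample $i$ form a matrix of the shape (3). The coefficient of $h_z(i)^k$ has rank $\dim\mathcal W_{z,k}|_{G_i}$, and $C_z=0$ if $k=1$. At every index where $z$ is free, it follows that

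$$\Delta(R)-\Delta(R\cup\{i\})\ge\dim\mathcal W_{z,k}|_{G_i}.$$

The $G_i$ at these indices form a $4\lambda D$-spanning family. By Proposition 3(b), the sum in (8) is at least $4\lambda D\,\Delta(R)/(2m)$. This proves (8).

Now let each index outside $S$ join a set $R_t$ at an independent exponential time of rate one. Define $\varphi(R)=\Delta(R)$ for safe $R$, and $\varphi(R)=0$ otherwise. By (8),

$$\frac{d}{dt}\,\mathbb E\varphi(R_t)\le-2\lambda\,\mathbb E\varphi(R_t),\qquad\text{so}\qquad\mathbb E\varphi(R_{\ln2})\le2m^2\,2^{-2\lambda}=\frac12 .$$

At time $\ln2$, each index remains outside $R_t$ independently with probability $1/2$. By Proposition 3(c), the set $R_{\ln2}$ is safe with probability at least $1-me^{-8\lambda D}>1/2$. Hence some safe $R$ has $\Delta(R)=0$.

For this $R$, the given maps $c_{u,k}$ are the unique solution of a linear system (7) over $M_{N,S\cup R}$. Their values therefore lie in that field. So does $g_i(v)$ for every $v\in G_i$.

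Apply Lemma 1 to $(N,S\cup R)$, obtaining a neuron $z$. At each index where $z$ is free, the case of $1\times1$ matrices in (3) shows that $c_{z,1}$ and $c_{z,2}$ vanish on $G_i$. These $G_i$ span $V$, because $R$ is safe. Thus $c_{z,1}=c_{z,2}=0$, a contradiction. ∎

We now use the assumption that the weights are Liouvillian.

**Lemma 3.** *Statement (I$_\ell$) holds for $\ell=1,\dots,L-1$.*

**Proof.** *The first layer.* Using a basis of $V$, choose a $\mathbb Q$-linear map $w:V\to\mathcal M^d$ with Liouvillian values such that $v(i)=w(v)\cdot(x_i-x_1)$. Let $K_V$ be the top of a shortest tower over $F$ containing the entries of $w(V)$.

If the tower has length zero, put $c=w$. Otherwise put $c=\delta w$, where $\delta$ is the derivation of the last step given by Proposition 2(a). In both cases $c\ne0$, in the second because the tower is shortest. Since $\Lambda(F)=\mathbb C$ and $\delta\Lambda(K_V)\subset\mathbb C$, every $v\in\Gamma_i=\Gamma_i(V,S)$ satisfies

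$$c(v)\cdot x_i\in Q,\qquad\text{where }Q=\mathbb C\big(c(V),\ x_s:s\in S\big).$$

Let $\mathcal W\subset\operatorname{Hom}_{\mathbb Q}(V,\mathcal M)$ be the $\mathcal M$-span of the $d$ coordinates of $c$, and let $k=\dim\mathcal W$. Each $x_i$ with $i\notin S$ satisfies $\dim\mathcal W|_{\Gamma_i}$ independent affine equations over $Q$. On the other hand, $c$ is a matrix of rank $k$ and size at most $m\times d$. Its entries have transcendence degree at most $k(m+d)$ over $\mathbb C$. Since the entries of the inputs are algebraically independent,

$$\sum_{i\notin S}\dim\mathcal W|_{\Gamma_i}\le k(m+d).$$

Proposition 3(b) now gives (I$_1$).

*From layer $\ell$ to layer $\ell+1$.* Let $V$ be as in (I$_{\ell+1}$). Choose $\mathbb Q$-linear maps $w_u:V\to\mathcal M$ with Liouvillian values such that

$$v(i)=\sum_{u\in N}w_u(v)\big(h_u(i)-h_u(1)\big).$$

Here $N$ is the nonempty set of neurons of layer $\ell$ with $w_u\ne0$. Define $\beta$ and $\tau_i$ as in Lemma 1, and put $E=\overline{K_N(\tau_1,\dots,\tau_n)}$. Let $K_V$ be the top of a shortest tower over $E$ containing $\beta$ and all $w_u(V)$. It contains every entry of $V$.

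Suppose first that $K_V=E$. Proposition 2(b) gives $\Lambda(K_V)\subset K_N$. Apply Lemma 2 with $c_{u,1}=w_u$ and $c_{u,2}=0$. Then $g_i(v)=v(i)$ and $\Gamma_i(V,S)\subset G_i$, which proves the claim.

Otherwise, let $\delta$ be the derivation of the last step, and put $\gamma_u=\delta\beta_u/\beta_u$. Since $\delta$ kills every $\tau_i$,

$$\delta h_u(i)=\gamma_u\big(h_u(i)-h_u(i)^2\big).$$

Thus $g_i(v)=\delta(v(i))$ has the form in Lemma 2, with

$$c_{u,1}=\delta w_u+\gamma_uw_u,\qquad c_{u,2}=-\gamma_uw_u.$$

If all these maps vanished, then $\delta$ would kill $\beta$ and every $w_u(V)$, and the tower could be shortened. We can therefore apply Lemma 2 to the nonempty set of neurons for which they are not both zero. Since $\delta\Lambda(K_V)\subset\mathbb C$, we again have $\Gamma_i(V,S)\subset G_i$. This proves (I$_{\ell+1}$). ∎

To finish, let $N$ be the set of neurons of layer $L-1$ whose output weight $a_u$ is nonzero. It is nonempty, since $y_1$ and $y_2$ are different variables. Apply Lemma 2 with

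$$V=\mathbb Q,\qquad S=\{1\},\qquad c_{u,1}(1)=a_u,\qquad c_{u,2}=0.$$

By (2), we have $g_i(1)=y_i-y_1\in K_N$. So $G_i=\mathbb Q$ for all $n-1$ indices $i\ne1$. This family is not $D_L$-spanning, which means that $n-1\le D_L$. This proves Theorem 1(b). ∎

**Remark 1.** The bound also applies to finite exact training algorithms. Consider a program that uses arithmetic, roots of polynomials, $\exp$, $\log$ and comparisons, with no bound on its running time. Suppose that it halts with a real solution of (2) on a set of data of positive measure. One of its countably many computation paths is followed on a set of positive measure. Shrinking that set at each operation, we find a ball and analytic Liouvillian functions on it that agree with all computed values on a subset of positive measure. The reality of the weights and the equations (2) then hold on the whole ball, so Theorem 1(b) applies.

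**Remark 2.** For $m>d$ and fixed $L$, the bound is sharp up to one factor of $\log m$. Given distinct inputs, choose $w$ such that the numbers $w\cdot x_i$ are distinct. Use the first layer to compute $\sigma(w\cdot x+j)$ for $j=1,\dots,m$. A nontrivial affine combination of these features is a nonzero rational function of $e^{w\cdot x}$ with at most $m$ zeros. The feature vectors are therefore in general position in $\mathbb R^m$. Theorem 1(a), or a linear solve if $L=2$, then handles $\Omega(m(\log m)^{L-2})$ samples.

## 4 The two-layer matrix equation

In their experiments, Gai & Zhang (2024) apply gradient descent to the system

$$Y_1=W_2\,\sigma(W_1X_1),\qquad Y_2=W_2\,\sigma(W_1X_2),$$

in which all matrices are $d\times d$, and observe small residuals. Their system has $2d$ columns. For the sigmoid, we show that a formula is already impossible with $d+1$ columns. The variables $\xi$ are now the entries of the matrices $X$ and $Y$ below.

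**Theorem 2.** *Let $X$ and $Y$ be $d\times n$ with $n>d$. The equation $Y=W_2\,\sigma(W_1X)$, with $d\times d$ weights, has no analytical solution at any data set.*

**Proof.** The entries of $X$ and $Y$ are independent variables and $n>d$. So both matrices have rank $d$ over $\mathcal M$, and neither row space contains a nonzero vector of $\mathbb C^n$.

Suppose that a solution exists. Then $W_2$ is invertible over $\mathcal M$. Let $w$ be a row of $W_1$, and put $z=wX$. The vector $\sigma(z)$ lies in the row space $\mathcal R$ of $Y$. In particular, $w\ne0$.

Let $K$ be the top of a shortest tower over $F$ containing $w$. As in Lemma 3, put $c=w$ if $K=F$, and $c=\delta w$ otherwise, so that $c\ne0$. If every $z_i$ lay in $\Lambda(K)$, then $cX$ would be a nonzero constant vector, which is impossible. Hence there is a $\mathbb Q$-linear form $\nu$ on $\Lambda(K)+\sum_i\mathbb Qz_i$ that vanishes on $\Lambda(K)$, whose values $\nu_i=\nu(z_i)$ are integers and are not all zero.

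By Proposition 1, every polynomial relation over $K$ among the $e^{z_i}$ survives the substitution $e^{z_i}\mapsto e^{z_i}T^{\nu_i}$. The space $\mathcal R$ is defined by linear equations over $F$. These equations are therefore satisfied by the vector with entries

$$H_i(T)=\frac{e^{z_i}T^{\nu_i}}{1+e^{z_i}T^{\nu_i}}.$$

Take a pole $T_0\in\mathcal M^\times$ of some $H_i$ with $\nu_i\ne0$. The residue of $H_j(T)\,dT/T$ at $T_0$ is $1/\nu_j$ if $H_j$ has a pole there, and is zero otherwise. The residues form a nonzero vector of rational numbers in $\mathcal R$, a contradiction. ∎

## 5 Conclusion

We have determined, up to constants, how many equations a sigmoid network of width $d$ and fixed depth can solve analytically on $\mathbb R^d$. The answer, $d(\log d)^{L-1}$, is far below the number for which solutions exist, and it grows with every layer. Thus the difficulty that Gai and Zhang met with the sigmoid is unavoidable, and their proposal to measure depth by analytical solutions gives a strict hierarchy for standard networks. Our results concern exact solutions and place no limit on approximate training. It remains open to remove the last logarithmic gap when the width is much larger than the input dimension, and to treat other smooth activations such as GELU.
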